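\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\hbin}{h_2}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Yh}{\widehat Y}
\title{When the Memory Must Count: Thermodynamic Costs\\ of Classifying One Observation at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
What does accuracy cost when a memory can be coupled to only one noisy observation at a time? In Wu's model of physical classification, the controller sees all observations together, and the optimal entropy production stays bounded as the target error $\epsilon$ tends to zero. We show that it diverges under sequential access, and we determine its order for every memory size.
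The setting has $K$ equally likely labels with distinct, strictly positive observation laws on a finite alphabet, a free clock, and any finite number of conditionally independent observations. With at most $K$ memory states, small errors are unattainable. With $K+1$ states, the least expected number of writes has order $\epsilon^{-\alpha}$ or $\epsilon^{-\alpha}\ln^{1+\alpha}(1/\epsilon)$, according to an explicit symmetry condition. The exponent $\alpha$ is also explicit and is set by the \emph{easiest} pair of labels. With $K+2$ states the order is $\ln(1/\epsilon)$, as it is with unlimited memory. At a fixed mobility budget, with a rate cap allowed to depend on $\epsilon$, the least entropy production has the order of the square of the write cost.
For binary symmetric noise and unlimited memory we compute the exact write frontier, which is a polygon. Relaxing accuracy to its information threshold saves writes between the vertices and saves none at sufficiently accurate vertices. The costs of the clock, the controller, and the data are not counted.
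\end{abstract}

\section{Introduction}
What does accuracy cost when a memory can be coupled to only one noisy observation at a time? Wu~\cite{Wu2026} studies the entropy produced when a binary decision is written into a reset two-state memory. At mobility budget $\B$ and large transition rates, this cost approaches $q^2/\B$, where $q$ is the probability that the memory is flipped. Optimal encoders have $q\leq1/2$. With enough repeated observations, every positive error target therefore has cost infimum at most $1/(4\B)$.

This conclusion relies on transition rates that depend on all the observations together. The evidence has been counted before writing begins. We keep the frozen data, the reset memory, and the mobility budget of that model, but let the rates depend on just one observation during each stage. The memory must then do the counting. Wu's transport cost $q$ becomes the expected number of \emph{writes}, or changes of memory state.

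We determine the order of this cost for $K$ equally likely labels with distinct, strictly positive observation laws on a finite alphabet. Rules may depend on time, and the number of observations is unrestricted. Think of $K$ memory states as holding the possible answers and of the others as spare. Without a spare state, the error has a positive floor. With one, the write cost grows as a power of $1/\epsilon$. With two, it is logarithmic, and further states improve only the constant (Theorem~\ref{thm:main}). In the middle case we find both the exponent and the exact logarithmic correction. The exponent depends only on the easiest pair of labels, however similar the other labels are.

Two further results connect this to the questions of Ref.~\cite{Wu2026}. For binary symmetric noise and unlimited memory, Theorem~\ref{thm:exact} gives the exact write frontier. On that frontier, the gap between accuracy and its information threshold closes at infinitely many isolated targets. Theorem~\ref{thm:physical} converts write costs into entropy production. Its lower bound holds at every rate cap, and its upper bounds use finite caps that grow with the accuracy.

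\section{Related work and attribution}
\paragraph{Physical classification.}
The cost accounting, the comparison of accuracy with information, and the bounded-rate protocol used in Theorem~\ref{thm:physical}(c) come from Wu~\cite{Wu2026}. The relations among transport, mobility, and entropy production are due to Vu and Saito~\cite{VuSaito2023}, and our inequality~\eqref{eq:activity} is a routine variant. Hasegawa~\cite{Hasegawa2026} bounds the error of Markov classifiers through entropy production and activity. Shettell and Auff\`eves~\cite{Shettell2026} study the erasure cost of inference with a reused memory. Our subject is how the optimal writing cost depends on the number of states.

\paragraph{Testing with finite memory.}
Cover~\cite{Cover1969} showed that a time-varying finite memory can attain vanishing error by waiting for long runs. All our finite-state encoders are built from such run tests. Koplowitz~\cite{Koplowitz1975} showed that $K+1$ states are necessary and sufficient for vanishing error among $K$ Bernoulli hypotheses. The feasibility threshold in Theorem~\ref{thm:main} is thus his in substance, and it is the closest earlier result. We add the cost at and above that threshold. Time-invariant rules have an error floor~\cite{HellmanCover1970}, and error as a function of sample size is studied in Refs.~\cite{CFH1976,TTW2008}; see Ref.~\cite{Berg2023} for a survey. Lower bounds on sample size do not bound writes, because a memory can read many observations without changing state.

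\paragraph{State changes as a resource.}
Jayaram, Woodruff, and Zhou~\cite{JWZ2024} proposed the number of state changes as a complexity measure for streaming algorithms, and treated frequency moments and heavy hitters. We use their measure for a statistical decision. Applying stricter tests to fewer survivors, as in Lemma~\ref{lem:sort}, is a familiar device in computation with noisy queries~\cite{FRPU1994}. The optimal encoder in Theorem~\ref{thm:exact} is Wald's sequential test~\cite{Wald1947}, stored so that only surprising observations cause a write.

\section{Statistical problem setup}
\label{sec:setup}
Let $Y$ be uniform on $\{1,\ldots,K\}$, where $K\geq2$. Given $Y=y$, the observations $X_1,X_2,\ldots$ are independent with law $P_y$ on a finite alphabet $\mathcal X$. Throughout, the laws are pairwise distinct and strictly positive. Put
\begin{equation}
 \lambda=\max_{x,j,l}\frac{P_l(x)}{P_j(x)}\in(1,\infty).
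\end{equation}

An \emph{$m$-state encoder} has a finite horizon $n$ and starts from $M_0=0$. For $t=1,\ldots,n$, it draws $M_t$ from a kernel $T_t(\,\cdot\mid M_{t-1},X_t)$ on $m$ states. Let $e_t$ be the Bayes error for predicting $Y$ from $M_t$. Define
\begin{equation}
 Q=\sum_{t=1}^n\Prob(M_t\neq M_{t-1}),\qquad
 Q_m(\epsilon)=\inf\{Q:e_n\leq\epsilon\},\qquad
 Q_\infty(\epsilon)=\inf_mQ_m(\epsilon).
\end{equation}
The infimum defining $Q_m$ runs over all horizons and kernels, and an empty infimum is $+\infty$. For $n=1$ and $m=2$, $Q$ is the transport cost $q$ of Ref.~\cite{Wu2026}.

For $l\neq j$, set
\begin{equation}
 \gamma_{lj}=\min_{\emptyset\neq S\subsetneq\mathcal X}\frac{\ln P_l(S)}{\ln P_j(S)}\in(0,1),\qquad
 \gamma=\min_{l\neq j}\gamma_{lj},\qquad
 \alpha=\frac{\gamma}{1-\gamma}.
 \label{eq:alpha}
\end{equation}
A small $\gamma_{lj}$ means that some run of observations is much easier to obtain under $l$ than under $j$. Call the ordered pair $(l,j)$ \emph{efficient} if $\gamma_{lj}=\gamma$. Call the experiment \emph{reciprocal} if some pair is efficient in both orders. Every symmetric binary experiment with positive laws is reciprocal.

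Given $Y=y$, the memory is a Markov chain with kernels $T_t^y(z'\mid z)=\sum_xP_y(x)T_t(z'\mid z,x)$. They satisfy
\begin{equation}
 T_t^l(z'\mid z)\leq\lambda\,T_t^j(z'\mid z),\qquad
 T_t^l(z'\mid z)\leq T_t^j(z'\mid z)^{\gamma_{lj}}.
 \label{eq:compare}
\end{equation}
The second bound holds by definition when $x\mapsto T_t(z'\mid z,x)$ is an indicator. In general this function is an average of indicators, and Jensen's inequality applies.

We write $\mu_t(y,z)=\Prob(Y=y,M_t=z)$ and $L=\ln(1/\epsilon)$. Entropies are in nats, and $\hbin$ is the binary entropy. The positive constants $c,C$ may change between occurrences. They depend on the experiment, but never on the encoder or on $\epsilon$. The symbol $\asymp$ denotes two-sided bounds with such constants.

\section{Write costs for finite experiments}
\begin{theorem}[Write cost for every memory size]
\label{thm:main}
Under the assumptions of Section~\ref{sec:setup}, for all sufficiently small $\epsilon$, one has $Q_m(\epsilon)=+\infty$ when $m\leq K$, and
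\begin{equation}
 Q_m(\epsilon)\asymp
 \begin{cases}
 \epsilon^{-\alpha},&m=K+1,\ \text{reciprocal experiment},\\
 \epsilon^{-\alpha}L^{1+\alpha},&m=K+1,\ \text{nonreciprocal experiment},\\
 L,&K+2\leq m\leq\infty.
 \end{cases}
\end{equation}
The lower bounds allow randomized encoders. The upper bounds are attained by deterministic encoders with $\ln n=O(L)$.
\end{theorem}
Propositions~\ref{prop:general} and~\ref{prop:lower} prove the lower bounds. Lemma~\ref{lem:sort} and Proposition~\ref{prop:upper} supply the encoders.

\subsection{Two general lower bounds}
Apply a Bayes decoder to $M_t$ and replace every $T_t^y$ by its lower bound $T_t^1/\lambda$. The resulting expression is $1/\lambda$ times the error of a randomized decoder of $M_{t-1}$. Hence
\begin{equation}
 e_t\geq e_{t-1}/\lambda.
 \label{eq:onestep}
\end{equation}
In particular, every $e_t$ is positive.

\begin{proposition}
\label{prop:general}
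If $m\leq K$, then $e_n\geq[K\lambda(1+\lambda)]^{-1}$. For every $m$ and all sufficiently small $\epsilon$, $Q_m(\epsilon)\geq cL$, with $c$ independent of $m$.
\end{proposition}
\begin{proof}
Let $m\leq K$ and suppose $e_{t-1}<[K(1+\lambda)]^{-1}$. The Bayes decoder must output every label, so it is a bijection. If it decodes $z$ as $j$, then
\[
 \mu_{t-1}(j,z)\geq1/K-e_{t-1}>\lambda e_{t-1}\geq\lambda\mu_{t-1}(l,z)\qquad(l\neq j).
\]
Seeing $X_t$ in addition to $M_{t-1}$ therefore cannot change the Bayes decision, and $e_t\geq e_{t-1}$. Together with \eqref{eq:onestep}, this proves the first claim by induction.

For the second claim, let $p=T_t^1(\cdot\mid z)$ and $p'=T_t^2(\cdot\mid z)$. By \eqref{eq:compare}, $|p-p'|\leq(\lambda-1)\min\{p,p'\}$ entrywise. Bounding relative entropy by the $\chi^2$ divergence gives
\[
 \mathrm{KL}(p\|p')\leq(\lambda-1)\|p-p'\|_1
 \leq2(\lambda-1)\sum_{z'\neq z}|p(z')-p'(z')|
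 \leq2(\lambda-1)^2(1-p(z)).
\]
By the chain rule, the laws of the memory path under labels $1$ and $2$ have relative entropy at most $2(\lambda-1)^2KQ$. The decision ``$1$'' has probability at least $1-K\epsilon$ under the first law and at most $K\epsilon$ under the second. The relative entropy is thus at least $(1-K\epsilon)\ln\frac1{K\epsilon}-\ln2$.
\end{proof}

\subsection{The lower bound with one spare state}
Fix a $(K+1)$-state encoder with $e_n\leq\epsilon<b$, where $b=[2K(K+1)]^{-1}$. The roles of its states may change over time, so we first track those roles.

Give each label $j$ a \emph{home} $z_t(j)$, starting with $z_0(j)=0$. Keep the previous home if $\mu_t(j,z_{t-1}(j))\geq b$. Otherwise choose a state maximizing $\mu_t(j,\cdot)$, which has mass at least $2b$. Thus $\mu_t(j,z_t(j))\geq b$ at all times. Define
\begin{equation}
 d_t=\max_j\bigl[1-T_t^j(z_t(j)\mid z_{t-1}(j))\bigr],\qquad V=\sum_{t=1}^nd_t.
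\end{equation}
Between two consecutive choices of a home for $j$, mass at least $b$ leaves that home on the event $Y=j$. So some home changes in at most $Q/b$ steps. In every other step, $d_t\leq\Prob(M_t\neq M_{t-1})/b$. Therefore
\begin{equation}
 V\leq2Q/b.
 \label{eq:V}
\end{equation}

If $e_t<b$, a Bayes decoder must send $z_t(j)$ to $j$, so the homes at time $t$ are distinct. Call $t$ \emph{regular} if the homes are distinct at each of the times $t,\ldots,n$. Time $n$ is regular and time $0$ is not. At a regular time exactly one state is not a home, and we call it the spare state.

For regular $t$, let $\Yh_t$ be the label of the first home occupied at or after time $t$. If there is none, let $\Yh_t$ be the final Bayes decision. This variable looks into the future and is used only in the analysis. Put
\[
 u_t(l,j)=\Prob(Y=l,\Yh_t=j),\qquad U_t=\Prob(\Yh_t\neq Y),
\]
so that $U_n=e_n$. For regular $t-1$, the errors created in step $t$ are
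\[
 f_t(j,o)=\Prob(Y=j,\Yh_{t-1}=j,\Yh_t=o)\quad(o\neq j),\qquad
 f_t=\sum_j\sum_{o\neq j}f_t(j,o).
\]
Note that $\Yh_{t-1}\neq\Yh_t$ is possible only if $M_{t-1}$ is a home. In particular, $f_t\leq d_t$.

\begin{lemma}[Moving old errors creates new ones]
\label{lem:excursion}
There are constants $u_*,C>0$ with the following property. If $t$ is regular and $U_t\leq u_*$, then $U_t>0$, the time $t-1$ is regular, and for all $l\neq j$ and $o\neq j$,
\begin{equation}
 \Prob(Y=l,\Yh_{t-1}=j,\Yh_t=o)
 \leq C\min\{U_t,u_{t-1}(l,j)\}\;d_t^{\,1-\gamma_{lj}}f_t(j,o)^{\gamma_{lj}}.
 \label{eq:flow}
\end{equation}
\end{lemma}
\begin{proof}
\textit{Step 1: excursions through the spare state.}
Start the chain with label $y$ in the spare state at time $t$, and let $\varphi_y(o)$ be the probability that $\Yh_t=o$. Then
\[
 \varphi_y(o)=\sum_{s=t}^na_s^y\beta_s^y.
\]
Here $a_s^y$ is the probability of occupying the spare state at all times $t,\ldots,s$. For $s<n$, $\beta_s^y$ is the transition probability from the spare state to $z_{s+1}(o)$. Finally, $\beta_n^y$ is the indicator that the last spare state is decoded as $o$.

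Because there is only one spare state, $a_s^y$ is a product of single transition probabilities. Hence \eqref{eq:compare} gives $a_s^l\leq(a_s^j)^{\gamma_{lj}}$ and $\beta_s^l\leq\lambda\beta_s^j$. The tail $r_s=\sum_{s'\geq s}a_{s'}^j\beta_{s'}^j$ is at most $a_s^j$. Omitting zero terms, we obtain
\begin{equation}
 \varphi_l(o)\leq\lambda\sum_sr_s^{\gamma_{lj}-1}(r_s-r_{s+1})
 \leq\lambda\int_0^{r_t}x^{\gamma_{lj}-1}\dd x
 \leq\frac\lambda\gamma\,\varphi_j(o)^{\gamma_{lj}}.
 \label{eq:excursion}
\end{equation}

\textit{Step 2: comparison with the Bayes error.}
Let $*$ be the spare state at time $t$, and let $j$ maximize $\mu_t(\cdot,*)$. Put $c_1=(\gamma/(2\lambda))^{1/\gamma}<1/2$. For $l\neq j$, \eqref{eq:excursion} shows that $\varphi_j(l)\geq c_1$ or $\varphi_l(l)\leq1/2$. In both cases $U_t\geq c_1\mu_t(l,*)$. Decoding each home by its label and $*$ as $j$ gives $e_t\leq(1+K/c_1)U_t$. So $U_t>0$, and \eqref{eq:onestep} gives $e_{t-1}\leq CU_t$.

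Choose $u_*$ so small that this forces $e_{t-1}<b$. Then $t-1$ is regular, and for all $l\neq j$,
\begin{equation}
 \mu_{t-1}(l,z_{t-1}(j))\leq\min\{e_{t-1},u_{t-1}(l,j)\}\leq C\min\{U_t,u_{t-1}(l,j)\}.
 \label{eq:misplaced}
\end{equation}

\textit{Step 3: departures from a home.}
Start the chain with label $y$ at $z_{t-1}(j)$ at time $t-1$. The probability that $\Yh_t=o$ is $\psi_y=\beta^y+a^y\varphi_y(o)$, where $\beta^y$ and $a^y$ are the probabilities of stepping to $z_t(o)$ and to $*$. Since $a^j,\beta^j\leq d_t$, equations \eqref{eq:compare} and \eqref{eq:excursion} give
\[
 \psi_l\leq\lambda\beta^j+\frac{\lambda^2}\gamma(a^j)^{1-\gamma_{lj}}\bigl(a^j\varphi_j(o)\bigr)^{\gamma_{lj}}
 \leq\frac{2\lambda^2}\gamma\,d_t^{\,1-\gamma_{lj}}\psi_j^{\gamma_{lj}}.
\]
The left side of \eqref{eq:flow} equals $\mu_{t-1}(l,z_{t-1}(j))\psi_l$, and $f_t(j,o)\geq b\psi_j$. Now apply \eqref{eq:misplaced}.
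\end{proof}

Since $f_t(j,o)\leq f_t\leq d_t$, inequality \eqref{eq:flow} remains true if $f_t(j,o)$ is replaced by $f_t$ and $\gamma_{lj}$ by any smaller positive exponent.

\begin{proposition}
\label{prop:lower}
For sufficiently small $\epsilon$, $Q_{K+1}(\epsilon)\geq c\epsilon^{-\alpha}$. If the experiment is nonreciprocal, then $Q_{K+1}(\epsilon)\geq c\epsilon^{-\alpha}L^{1+\alpha}$.
\end{proposition}
\begin{proof}
\textit{Step 1: the power law.}
Let $t$ be regular with $U_t\leq u_*$. The difference $U_{t-1}-U_t$ is the probability of correcting an error, minus $f_t$. Apply \eqref{eq:flow} with $o=l$, and then Young's inequality with $1/(1-\gamma)=1+\alpha$:
\begin{equation}
 U_{t-1}-U_t\leq CU_td_t^{\,1-\gamma}f_t^\gamma-f_t
 \leq C'd_tU_t^{1+\alpha}-\tfrac12f_t.
 \label{eq:recursion}
\end{equation}
Convexity of $x^{-\alpha}$ yields $U_{t-1}^{-\alpha}\geq U_t^{-\alpha}-\alpha C'd_t$. Move backward from $n$ until $U_t$ first exceeds $u_*$. This must happen at a regular time, by Lemma~\ref{lem:excursion} and because time $0$ is not regular. Summing gives
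\[
 \alpha C'V\geq\epsilon^{-\alpha}-u_*^{-\alpha},
\]
and \eqref{eq:V} proves the first claim.

\textit{Step 2: errors of inefficient type persist.}
Suppose the experiment is nonreciprocal. We may assume $V\leq\epsilon^{-\alpha}L^{1+\alpha}$, since otherwise \eqref{eq:V} finishes the proof. Let $\gamma'>\gamma$ be the least $\gamma_{lj}$ among inefficient pairs. As $\gamma'/(1-\gamma')>\alpha$, we can fix $\eta\in(0,1)$ with
\begin{equation}
 \gamma'\,[1-\eta(1+\alpha)]>\alpha(1-\gamma').
 \label{eq:eta}
\end{equation}
Take $\epsilon$ so small that $\epsilon^{1-\eta}\leq u_*$. Moving backward from $n$, let $t_1$ be the first time with $U_{t_1}>\epsilon^{1-\eta}$. It is regular, as in Step 1. All sums below run over $t_1<t\leq n$.

Summing \eqref{eq:recursion} and using $U_{t_1}>U_n$ gives
\[
 \sum_tf_t\leq CV\epsilon^{(1-\eta)(1+\alpha)}\leq CL^{1+\alpha}\epsilon^{1-\eta(1+\alpha)}.
\]
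Put $\zeta_t=C_2d_t^{\,1-\gamma'}f_t^{\gamma'}$, where $C_2$ is $K^2$ times the constant in \eqref{eq:flow}. By H\"older's inequality and \eqref{eq:eta},
\[
 \sum_t\zeta_t\leq C_2V^{1-\gamma'}\Bigl(\sum_tf_t\Bigr)^{\gamma'}\leq\tfrac12
\]
for all sufficiently small $\epsilon$. If $(j,l)$ is inefficient, \eqref{eq:flow} bounds the outflow from the event $\{Y=j,\Yh_{t-1}=l\}$, and so
\[
 u_t(j,l)\geq(1-\zeta_t)u_{t-1}(j,l)+f_t(j,l).
\]
Since $\prod_t(1-\zeta_t)\geq1/2$ and $u_n(j,l)\leq\epsilon$, iteration gives
\begin{equation}
 \sum_tf_t(j,l)\leq2\epsilon\qquad\text{for every inefficient }(j,l).
 \label{eq:persist}
\end{equation}

\textit{Step 3: the logarithmic factor.}
Bound the corrected errors by \eqref{eq:flow} again, now separating the efficient pairs:
\[
 U_{t-1}\leq U_t\Bigl[1+\zeta_t+C\sum_{(l,j)\text{ efficient}}d_t^{\,1-\gamma}f_t(j,l)^\gamma\Bigr].
\]
If $(l,j)$ is efficient, then $(j,l)$ is not, so \eqref{eq:persist} applies. Taking logarithms, summing, and using H\"older's inequality gives
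\[
 \eta L\leq\ln(U_{t_1}/U_n)\leq\tfrac12+CV^{1-\gamma}\epsilon^\gamma.
\]
Hence $V\geq c\epsilon^{-\alpha}L^{1+\alpha}$, and \eqref{eq:V} completes the proof.
\end{proof}

\subsection{Two spare states give logarithmic cost}
An \emph{elementary move} ``$z\to z'$ on $S$'' reads one observation. It sends the memory to $z'$ if the state is $z$ and the observation lies in $S$, and otherwise does nothing. We omit $S$ when $S=\mathcal X$.

An \emph{attempt} from $z$ to $z'$ uses a third, unoccupied state $w'$ and sets $S_1,\ldots,S_k$. It consists of the moves
\[
 z\to w';\qquad w'\to z\text{ on }\mathcal X\setminus S_i\quad(i=1,\ldots,k);\qquad w'\to z'.
\]
A memory starting at $z$ makes two writes. Under label $y$ it ends at $z'$ with probability $\prod_iP_y(S_i)$, and otherwise returns to $z$. A memory starting elsewhere is untouched, and $w'$ is unoccupied afterward.

\begin{lemma}[Sorting into groups]
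\label{lem:sort}
Partition the labels into $G$ nonempty groups. Use $G+2$ states: one home for each group and two work states $w,w'$. For small $\epsilon$ there is a sequence of $L^{O(1)}$ elementary moves that always ends in a home. Under every label, it ends in the correct home with probability at least $1-\epsilon$ and makes $O(L)$ expected writes.
\end{lemma}
\begin{proof}
The reset state is the first home, so the case $G=1$ needs no moves. Let $G\geq2$.

\textit{Step 1: filters.}
By the law of large numbers, each label $j$ has a finite word $\omega_j$ with $P_j(\omega_j)\geq2P_l(\omega_j)$ for all $l\neq j$. Put $p=\min_jP_j(\omega_j)$. A \emph{$j$-filter of strength $k$} consists of $\lceil P_j(\omega_j)^{-k}\rceil$ attempts from $w$ to the home of $j$'s group, each requiring $k$ consecutive copies of $\omega_j$. A memory at $w$ passes with probability at least $1-e^{-1}$ under $j$, and at most $2^{1-k}$ under any other label. The filter makes at most $4p^{-k}$ writes.

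\textit{Step 2: checks.}
A \emph{check of depth $t$} on a group first moves its home to $w$. In each round $s=1,\ldots,t$, it applies a $j$-filter of strength $k_s=\lceil\log_2(8K^2s^2)\rceil$ for every label $j$ of the group. Finally it moves $w$ to the next home in cyclic order. We call this last outcome a rejection.

Suppose the memory starts in the home being checked. If its label belongs to the group, it is still at $w$ at the start of round $s$ with probability at most $e^{1-s}$. It is rejected with probability at most $e^{-t}$. Since $p^{-k_s}$ grows polynomially in $s$, its expected number of writes is at most
\[
 2+4K\sum_{s\geq1}e^{1-s}p^{-k_s}\leq C,
\]
uniformly in $t$. If its label does not belong to the group, it escapes rejection with probability at most $K\sum_s2^{1-k_s}\leq1/(2K)$. It then makes at most $Ct^C$ writes, whatever the outcome.

\textit{Step 3: sweeps.}
Sweep $t$ checks the groups in the order $1,\ldots,G,1,\ldots,G$, all at depth $t$. Fix a label, and let $\pi_t$ be the probability of a wrong home after sweep $t$. From a wrong home, consecutive rejections lead to the correct home within the sweep with probability at least $1-(G-1)/(2K)\geq1/2$. The correct home rejects during the sweep with probability at most $2e^{-t}$. Thus
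\[
 \pi_t\leq\tfrac12\pi_{t-1}+2e^{-t},\qquad\text{and hence}\qquad\pi_t\leq7\cdot2^{-t}.
\]
The memory visits a wrong home during sweep $t$ with probability at most $\pi_{t-1}+2e^{-t}$. The expected number of writes in that sweep is therefore at most $C+(\pi_{t-1}+2e^{-t})Ct^C$, which is bounded in $t$. Run $\lceil\log_2(7/\epsilon)\rceil$ sweeps. Sweep $t$ contains polynomially many moves in $t$, which gives the bound on the horizon.
\end{proof}
Taking $G=K$ proves $Q_m(\epsilon)\leq CL$ for all $m\geq K+2$.

\subsection{With one spare state, the easiest pair sets the cost}
\begin{proposition}
\label{prop:upper}
For small $\epsilon$, $Q_{K+1}(\epsilon)\leq C\epsilon^{-\alpha}L^{1+\alpha}$. For a reciprocal experiment, $Q_{K+1}(\epsilon)\leq C\epsilon^{-\alpha}$. Both bounds are attained by sequences of $\epsilon^{-O(1)}$ elementary moves.
\end{proposition}
\begin{proof}
Choose an efficient pair $(l,j)$, efficient in both orders if possible. Merge these two labels into one group and leave the others as singletons. There are $K-1$ groups, so Lemma~\ref{lem:sort} needs only $K+1$ states. Run it with error $\epsilon/2$, at cost $O(L)$.

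It remains to split the merged group. Let $z$ be its home. We will decode $z$ as $j$ and $w$ as $l$, and use attempts between $z$ and $w$ through $w'$. Choose $S$ with $P_l(S)=p\in(0,1)$ and $P_j(S)=p^{1/\gamma}$.

For the first bound, make $N=\lceil p^{-k}\ln(2/\epsilon)\rceil$ attempts from $z$ to $w$, each requiring $k$ consecutive observations in $S$. The splitting error under $l$ is at most $(1-p^k)^N\leq\epsilon/2$. Under $j$ it is at most $Np^{k/\gamma}\leq2p^{k/\alpha}\ln(2/\epsilon)$. Take the least $k$ that makes the last quantity at most $\epsilon/2$. Then $p^{-k}\leq C(L/\epsilon)^\alpha$, so $N\leq C\epsilon^{-\alpha}L^{1+\alpha}$.

In the reciprocal case there is also a set $S'$ with $P_j(S')=p'\in(0,1)$ and $P_l(S')=(p')^{1/\gamma}$. Put $p_0=\min\{p,p'\}$. A round of phase $s\geq1$ is one attempt from $z$ to $w$ using $S$, followed by one from $w$ to $z$ using $S'$. Choose the run lengths so that each attempt succeeds with probability in $[p_02^{-s},2^{-s}]$ under the label it favors. Under the other label of the pair, it succeeds with probability at most $2^{-s/\gamma}$. Under either label, a round changes the splitting error $\pi$ to at most
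\[
 (1-p_02^{-s})\pi+2^{-s/\gamma}.
\]
Give phase $s$ exactly $\lceil(1+1/\alpha)2^s/p_0\rceil$ rounds. The error after that phase satisfies
\[
 \pi_s\leq2^{-1-1/\alpha}\pi_{s-1}+p_0^{-1}2^{-s/\alpha},
\]
so $\pi_s\leq2p_0^{-1}2^{-s/\alpha}$ by induction. Stop when this bound first falls to $\epsilon/2$ or below. The total number of attempts is then $O(2^s)=O(\epsilon^{-\alpha})$.

In both constructions an attempt makes at most two writes and uses $O(L)$ moves.
\end{proof}
This completes the proof of Theorem~\ref{thm:main}.

\section{Binary symmetric noise as a solvable special case}
Now use labels $\{0,1\}$, and let each observation equal $Y$ flipped with probability $\nu\in(0,1/2)$. The experiment is reciprocal, with
\begin{equation}
 \lambda=\frac{1-\nu}\nu,\qquad\alpha=\frac{-\ln(1-\nu)}{\ln\lambda}.
\end{equation}
For $k=0,1,2,\ldots$, define
\begin{equation}
 \epsilon_k=\frac1{1+\lambda^k},\qquad
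 q_k=\frac12\left[(k+1)\frac{1-2\epsilon_k}{1-2\nu}-k\right].
\end{equation}
Following Ref.~\cite{Wu2026}, let $Q^I_\infty(\epsilon)$ be the write cost with the error constraint replaced by $I(Y;M_n)\geq\ln2-\hbin(\epsilon)$. Fano's inequality gives $Q^I_\infty\leq Q_\infty$.

\begin{theorem}[Exact frontier with unlimited memory]
\label{thm:exact}
For binary symmetric noise, $Q_\infty$ on $(0,1/2]$ is the piecewise linear interpolation of the points $(\epsilon_k,q_k)$. In particular,
\begin{equation}
 Q_\infty(\epsilon)=\frac{\nu}{(1-2\nu)\ln\lambda}\,L+O(1).
\end{equation}
Moreover, $Q^I_\infty(\epsilon)<Q_\infty(\epsilon)$ whenever $\epsilon_{k+1}<\epsilon<\epsilon_k$, while $Q^I_\infty(\epsilon_k)=Q_\infty(\epsilon_k)$ for all sufficiently large $k$.
\end{theorem}
\begin{proof}
\textit{Step 1: a recursion for the vertices.}
Write $\lambda=e^{2a}$, so that $1-2\epsilon_k=\tanh(ka)$. Put
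\[
 c_k=\tfrac12[1-\tanh(a)\tanh(ka)],\qquad
 \Gamma_k=\cosh(ka)\cosh((k+1)a),\qquad\Delta_k=q_{k+1}-q_k.
\]
The subtraction formula for $\tanh$ gives
\begin{equation}
 2\Gamma_k\Delta_k=(k+1)\cosh a+\frac{\sinh(2ka)}{2\sinh a},\qquad
 \epsilon_k-\epsilon_{k+1}=\frac{\sinh a}{2\Gamma_k}.
 \label{eq:increments}
\end{equation}
So $\Delta_k/(\epsilon_k-\epsilon_{k+1})$ is positive and increasing in $k$. The interpolating function $\Phi$ is therefore convex and decreasing. For $k\geq1$, \eqref{eq:increments} also gives $\Gamma_k\Delta_k-\Gamma_{k-1}\Delta_{k-1}=\Gamma_{k-1}$. Since $c_k/(1-c_k)=\Gamma_{k-1}/\Gamma_k$, we obtain
\begin{equation}
 q_0=0,\qquad\Delta_0=c_0=\tfrac12,\qquad(1-c_k)\Delta_k-c_k\Delta_{k-1}=c_k\quad(k\geq1).
 \label{eq:vertex}
\end{equation}

\textit{Step 2: the lower bound.}
Take any encoder. At step $t$, put $s_x=T_t(M_{t-1}\mid M_{t-1},x)$. Realize the step with an independent uniform variable $\xi_t$, so that the memory stays exactly when $\xi_t\leq s_{X_t}$. Further independent randomness selects the destination of a write.

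Consider an observer who sees all the auxiliary randomness, and sees $X_t$ exactly when $\xi_t>\min\{s_0,s_1\}$. This observer knows the memory path. The decision to reveal $X_t$ does not depend on its value, so the observer's likelihood ratio is the product over revealed observations. Let $J_t$ be the absolute difference between the numbers of revealed ones and zeros. The observer's posterior error is $\epsilon_{J_t}$.

At level $k$, the less likely value of the next observation has probability $c_k$. A revealed observation lowers a positive level with probability $c_k$ and otherwise raises it. From level $0$ it leads to level $1$. By \eqref{eq:vertex}, a revealed step increases $q_{J_t}$ by $c_k$ in conditional mean. In such a step at least one value of $X_t$ forces a write, so the conditional write probability is at least $c_k$. Consequently
\begin{equation}
 Q\geq\E q_{J_n},\qquad e_n\geq\E\epsilon_{J_n},\qquad H(Y\mid M_n)\geq\E\hbin(\epsilon_{J_n}).
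 \label{eq:observer}
\end{equation}
Jensen's inequality gives $Q\geq\Phi(e_n)$.

\textit{Step 3: the upper bound.}
Write exactly when an observation opposes the current majority; at a tie, write when it equals $1$. Let the state be the list of write times. Together with the clock, this determines all observations read so far. Stop at level $k$, which is reached almost surely. The error is $\epsilon_k$, and \eqref{eq:vertex} with optional stopping shows that the cost is $q_k$.

To interpolate for $k\geq1$, read one more observation on first reaching level $k$. If it opposes the majority, write with probability $\theta$. After such a write, continue until level $k+1$; otherwise stop. The writes and decisions are those of choosing threshold $k+1$ with probability $\theta$ and threshold $k$ otherwise, although no coin is stored. For $k=0$, write with probability $\theta$ if $X_1=1$, and stop. In both cases,
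\[
 \text{error}=(1-\theta)\epsilon_k+\theta\epsilon_{k+1},\qquad Q=(1-\theta)q_k+\theta q_{k+1}.
\]
Truncation at a finite horizon leaves finitely many states and adds no writes. It changes the error and the conditional entropy by at most the probability of not having stopped. Continuity of $\Phi$ now gives $Q_\infty=\Phi$. The asymptotic formula follows from $q_k=k\nu/(1-2\nu)+O(1)$.

\textit{Step 4: the information threshold.}
Let $\epsilon$ correspond to $0<\theta<1$. The final posterior error of the untruncated encoder takes two distinct values. It equals $\epsilon_{k+1}$ with probability $\theta c_k$, and otherwise equals
\[
 \frac{(1-\theta)\epsilon_k+\theta(1-c_k)\epsilon_{k+1}}{1-\theta c_k}.
\]
By strict concavity, the conditional entropy is below $\hbin(\epsilon)$. It remains so after a small decrease in $\theta$ and a late truncation. Hence $Q^I_\infty(\epsilon)<Q_\infty(\epsilon)$.

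Finally, put $\sigma_k=\Delta_k/[\hbin(\epsilon_k)-\hbin(\epsilon_{k+1})]$. We have $\Delta_k\to1/(\lambda-1)$ and $\hbin(\epsilon_k)\sim k\lambda^{-k}\ln\lambda$, so $\sigma_{k+1}/\sigma_k\to\lambda>1$. For large $k$, it follows that $\sigma_i\leq\sigma_k$ for all $i<k$ and $\sigma_i\geq\sigma_k$ for all $i\geq k$. Thus
\[
 q_i+\sigma_k\hbin(\epsilon_i)\geq q_k+\sigma_k\hbin(\epsilon_k)\qquad(i\geq0).
\]
Average over $i=J_n$ and use \eqref{eq:observer}. Every encoder with $H(Y\mid M_n)\leq\hbin(\epsilon_k)$ has $Q\geq q_k$.
\end{proof}

For $\nu=0.2$, the first vertices after $(1/2,0)$ are $(1/5,1/2)$, $(1/17,41/34)$, and $(1/65,45/26)$. Error $0.2$ thus costs $0.5$ writes under sequential access, however large the memory. Simultaneous access to three observations costs $0.34$~\cite{Wu2026}.

\section{Physical writing under a mobility budget}
\subsection{Admissible physical model}
Return to the general setting of Section~\ref{sec:setup}, and fix a duration $\tau>0$ and a mobility budget $\B>0$. The data $D=(X_1,\ldots,X_n)$ are frozen. The memory starts at reset and jumps on the complete graph with $m$ vertices. Divide $[0,\tau]$ into $n$ consecutive stages. During stage $i$, the rates may depend on time and on $X_i$, but on no other observation. They are piecewise continuous and lie in $[0,\Lambda]$.

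For each data string and undirected edge, let $u$ and $v$ be the two joint probability fluxes. Entropy production and integrated mobility are
\begin{equation}
 \Sigma=\int_0^\tau\sum(u-v)\ln\frac uv\,\dd t,\qquad
 \mathcal M=\int_0^\tau\sum\frac{u-v}{\ln(u/v)}\,\dd t.
\end{equation}
We use the conventions of Ref.~\cite{Wu2026}. Equal fluxes contribute mobility $u$ and no entropy production. If exactly one flux vanishes, the mobility density is zero and the entropy-production density is infinite.

Let $C_m(\epsilon)$ be the infimum of $\Sigma$ over all horizons, all finite caps $\Lambda$, and all protocols with $\mathcal M\leq\B$ and terminal Bayes error at most $\epsilon$. Put $C_\infty=\inf_mC_m$. Constants in this section may also depend on $\B$.

\begin{theorem}[Entropy production under sequential access]
\label{thm:physical}
In this model the following hold for $m\leq\infty$.
\begin{enumerate}
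\item[(a)] If $Q_m(\epsilon)=+\infty$, then $C_m(\epsilon)=+\infty$. If $2\B\leq Q_m(\epsilon)<\infty$, then
\begin{equation}
 C_m(\epsilon)\geq\frac{Q_m(\epsilon)^2}{\B}\tanh^2\left(\frac{Q_m(\epsilon)}{2\B}-1\right).
\end{equation}
\item[(b)] For $m\geq K+1$ and sufficiently small $\epsilon$, $C_m(\epsilon)\asymp Q_m(\epsilon)^2$.
\item[(c)] For binary symmetric noise, $C_\infty(\epsilon)=Q_\infty(\epsilon)^2/\B+o(1)$ as $\epsilon\downarrow0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Part (a).}
Sampling a protocol at the ends of its stages gives an encoder with the same error. This proves the first assertion. It also shows that the expected number of jumps, $\mathcal A=\int_0^\tau\sum(u+v)\,\dd t$, is at least $Q_m(\epsilon)$.

Assume $\Sigma<\infty$, so that one-sided fluxes occur only on a null set of times. An edge with force $f=\ln(u/v)$ and mobility density $\mathfrak m$ has entropy-production density $\mathfrak mf^2$. It also has $u+v=\mathfrak m\chi(f^2)$, where
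\[
 \chi(x)=\sqrt x\coth\frac{\sqrt x}2=2+\sum_{k\geq1}\frac{4x}{x+4\pi^2k^2}.
\]
The function $\chi$ is concave and positive. Jensen's inequality and $\mathcal M\leq\B$ give
\begin{equation}
 Q_m(\epsilon)\leq\mathcal A\leq\mathcal M\chi(\Sigma/\mathcal M)\leq\B\chi(\Sigma/\B).
 \label{eq:activity}
\end{equation}
With $F=\sqrt{\Sigma/\B}$, this reads $Q_m/\B\leq F\coth(F/2)$. Since $F\coth(F/2)\leq F+2$,
\[
 F\geq\frac{Q_m}\B\tanh\frac F2\geq\frac{Q_m}\B\tanh\left(\frac{Q_m}{2\B}-1\right).
\]
Squaring proves the bound.

\textit{Part (b).}
The lower bound follows from (a), because $Q_m(\epsilon)\to\infty$. For the upper bound it suffices to treat $m\in\{K+1,K+2\}$. Take the encoder of Lemma~\ref{lem:sort} or Proposition~\ref{prop:upper} with error $\epsilon/2$. It has $n$ elementary moves, $\ln n=O(L)$, and cost $Q\asymp Q_m(\epsilon)\geq cL$. Set
\[
 E=\max\{4(Q+1)/\B,\ 6\ln(n/\epsilon)\}=O(Q),\qquad\Lambda=nE/\tau.
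\]
Implement ``$z\to z'$ on $S$'' in a stage of length $\tau/n$. If the observation lies in $S$, use forward rate $\Lambda$ and backward rate $\Lambda e^{-E}$ on that edge. Set all other rates to zero.

Drive each stage by a forward and a backward Poisson clock. If every forward clock rings and no backward clock rings, the protocol reproduces the encoder's path. This fails with probability at most $\delta=n(1+E)e^{-E}$. Let $N_+$ and $N_-$ be the expected numbers of forward and backward jumps. In any stage, forward jumps exceed backward jumps by at most one. Thus
\[
 N_-\leq nEe^{-E},\qquad N_+\leq Q+n\delta+N_-.
\]
From $e^{-E/3}\leq(\epsilon/n)^2$ we get $n\delta+N_-\leq2\epsilon^2$ and $e^{E/2}N_-\leq3\epsilon^2$. For small $\epsilon$, the error is therefore at most $\epsilon$, and $N_+\leq Q+1$.

Let $u$ be the forward flux. The mobility density is at most $2u/E$ when $u\geq e^{E/2}v$, and at most $\max\{u,v\}\leq e^{E/2}v$ otherwise. Hence, for small $\epsilon$,
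\[
 \mathcal M\leq2N_+/E+e^{E/2}N_-\leq\B/2+3\epsilon^2\leq\B.
\]
The force on an active edge is $E$ plus the logarithm of the ratio of its two occupation probabilities. The second term integrates to the entropy change, so
\[
 \Sigma=E(N_+-N_-)+H(M_\tau\mid D)\leq E(Q+1)+\ln(K+2)=O(Q^2).
\]

\textit{Part (c).}
Take a truncated encoder from Step 3 of Theorem~\ref{thm:exact}, with error strictly below $\epsilon$ and cost arbitrarily close to $Q_\infty(\epsilon)$. Multiply its write probabilities by a factor slightly below one. By continuity both properties persist. Call the resulting cost $Q$.

Each nonreset state can be entered from only one state and in only one stage. In a given stage the active edges are therefore disjoint, and their targets start empty for every data string. We can use the rates of Ref.~\cite[Theorem 5]{Wu2026} on each of them. Put $\tau'=\tau/n$, $F=Q/\B$, $\rho_*=1/(e^F-1)$, and $\rho(t)=\min\{\Lambda t,\rho_*\}$, where $t$ is time within the stage. For write probability $0<k<1$, set
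\[
 r^-(t)=\frac{\rho(t)}t,\qquad r^+(t)=\frac k{\tau'}\,\frac{1+\rho(t)}{1-kt/\tau'}.
\]
These rates obey the cap when $\Lambda$ is large. By substitution in the master equation, the fraction transferred by time $t$ is $kt/\tau'$. The fluxes are $J(1+\rho)$ and $J\rho$, with constant net flux $J$. So the force is $\ln(1+1/\rho(t))\geq F$, whatever mass the earlier observations have left in the source state. Summing over edges and stages gives
\[
 \mathcal M\leq Q/F=\B,\qquad
 \Sigma=\frac Q{\tau'}\int_0^{\tau'}\ln\left(1+\frac1{\rho(t)}\right)\dd t
 =\frac{Q^2}\B+\frac{Q\ln(1+\rho_*)}{\tau'\Lambda}.
\]
Letting $\Lambda\to\infty$ shows $C_\infty\leq Q_\infty^2/\B$. This differs from the bound in (a) by a quantity that tends to zero as $Q_\infty\to\infty$.
\end{proof}

\subsection{A concrete example}
Take the noise level $\nu=0.2$ used in Ref.~\cite{Wu2026}, so that $2\alpha=\log_2(5/4)\simeq0.322$. Under sequential access, two states cannot reach small errors. Three states require entropy production of order $\epsilon^{-2\alpha}$, and four require order $\ln^2(1/\epsilon)$. With unlimited memory,
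\[
 C_\infty(\epsilon)\sim\frac1\B\left(\frac{\ln(1/\epsilon)}{3\ln4}\right)^2.
\]

\section{Discussion}
\subsection{Why the second spare state matters}
A memory that is already accurate can improve only by rechecking answers that are mostly right. With one spare state, a check must be a single uninterrupted run. Inequality~\eqref{eq:excursion} limits how often such a run can fix a wrong answer while rarely spoiling a right one. With two spare states, a check can survive many failed runs. Right answers then return home after a bounded expected number of writes, and only the rare wrong answers undergo long checks.

The same mechanism explains the role of the easiest pair. Postponing one distinction frees a state, which makes all the other distinctions cheap. For example, Bernoulli parameters $0.49$ and $0.51$ with three states have $\alpha\simeq16.8$. Adding the labels $0.2$ and $0.8$, with one more state for each, lowers the exponent to about $0.161$.

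\subsection{What the information threshold predicts}
For $K$ labels, the Fano relaxation is $H(Y\mid M_n)\leq\hbin(\epsilon)+\epsilon\ln(K-1)$. Since $e_n\leq H(Y\mid M_n)$, its write cost lies between $Q_m(C\epsilon L)$ and $Q_m(\epsilon)$. It therefore predicts the three regimes and the exponent $\alpha$ correctly. In the two-state problem of Ref.~\cite{Wu2026}, the relaxation is strictly cheaper at every interior target. Theorem~\ref{thm:exact} shows that, with sequential access and unlimited memory, it can instead be exact. The vertex encoders stop at a fixed confidence, which leaves no slack in Fano's inequality.

\section{Limitations}
The constants depend on the observation laws and on $K$. In particular, a nearly indistinguishable pair need not affect the exponent but can make the constants large. Strict positivity cannot simply be dropped: a binary erasure experiment reaches any positive error with two states and at most $1/2$ expected writes.

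We have not determined the leading constants for a fixed number of states. Theorem~\ref{thm:exact} leaves the information gap undecided at finitely many vertices, and its gap statements concern writes. The physical upper bounds allow edges to be switched off and let the rate cap and the energy differences grow as $\epsilon$ decreases. They do not determine the optimum at a fixed cap. The clock, the controller, the observations, and the final reset are all uncharged.

\section{Conclusion}
For finitely many labels with distinct, positive observation laws on a finite alphabet, sequential access makes the cost of accuracy diverge. Given a free clock, its order is governed by the number of spare memory states. One spare state gives a power law fixed by the easiest pair of labels, with a logarithmic factor exactly when the experiment is nonreciprocal. Two spare states already match unlimited memory in order. Under a fixed mobility budget and sufficiently large rate caps, entropy production follows the square of these write costs.

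\end{document}
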